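\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\KL}{KL}
\newcommand{\U}{\mathrm{U}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{A Short Proof of Asymptotic Optimality\\ for Decentralised Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network of agents who face the same Bernoulli bandit and occasionally pass each other the name of an arm. Newton, Ganesh and Reeve showed that a gossiping version of KL-UCB attains the Lai--Robbins regret rate in this setting. We give a short, self-contained proof of their theorem under the same hypotheses. The original argument estimates the random times at which recommendations stabilise and the best arm finishes spreading. We replace these estimates with a counting argument and one linear inequality for the probabilities of a wrong recommendation.
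\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit problem, an agent repeatedly chooses one of $K$ arms and collects a random reward. The mean rewards $\mu_1,\dots,\mu_K$ are unknown. Performance is measured by the expected regret $\E[\mathcal{R}_T]$, which is the reward lost over $T$ rounds by not always playing the best arm $\star$.

Several agents facing the same problem can divide the exploration between them. We work in the gossip model of \cite{sankararaman,chawla}, in which time is split into phases of increasing length, and each agent ends a phase by hearing the name of one arm from a random neighbour. Chawla \emph{et al.}~\cite{chawla} introduced the Gossip-Insert-Eliminate algorithm for this model. Later work allows malicious agents \cite{vial} and agents facing different bandits \cite{hetero}.

The benchmark for long horizons is due to Lai and Robbins \cite{lai}. For Bernoulli rewards, an algorithm whose regret is sub-polynomial on every instance must satisfy
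\begin{equation}\label{eq:LR}
\liminf_{T\to\infty}\frac{\E[\mathcal{R}_T]}{\log T}\ \ge\ \sum_{k\ne\star}\frac{\mu_\star-\mu_k}{\KL(\mu_k,\mu_\star)},
\end{equation}
where $\KL$ is the Bernoulli Kullback--Leibler divergence. A single agent attains this rate with the KL-UCB algorithm \cite{garivier,maillard}. Newton, Ganesh and Reeve \cite{ngr} combined KL-UCB with a variant of Gossip-Insert-Eliminate, and proved that the \emph{total} regret of the network attains it too.

Their proof follows the plan of \cite{chawla}. It identifies a random phase after which every agent holding the best arm recommends it, and then waits for that arm to spread like a rumour. Tail bounds for both stages are combined to bound the expected time at which the system freezes. The analyses in \cite{vial,hetero} also rest on rumour spreading times. We know of no other proof of the theorem of \cite{ngr}.

In this note we prove that theorem without stabilisation, spreading or freezing times. Our contributions are the following two simplifications.
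\begin{itemize}
\item We show that the recommendations need no concentration argument of their own. The usual analysis of KL-UCB sets aside a collection of atypical rounds, of finite expected size. If an agent holds the best arm in a late phase and recommends another, then a quarter of that phase must lie in this collection (Lemma~\ref{lem:lapse}).
\item We reduce the analysis of the network to a one-step linear inequality between vectors of probabilities, which can be summed directly (Proposition~\ref{prop:network}).
\end{itemize}

The remaining ingredients are known. Lemmas~\ref{lem:atypical} and~\ref{lem:typical} are the standard KL-UCB argument \cite{garivier,cappe}, \cite[Chapter~10]{lattimore}, which we prove in full using the basic inequality of the method of types \cite[Chapter~11]{cover}. The observation that a wrong recommendation requires many suboptimal plays is already used in \cite{chawla,ngr}. The linear inequality borrows the idea of tracing an opinion backwards along a random walk from the voter model \cite{holley}; the owner of the best arm plays the part of a stubborn agent \cite{yildiz}.

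\section{Setting and algorithm}

We recall the model and algorithm of \cite{ngr}. There are $N$ agents and $K\ge2$ arms, and we write $[K]=\{1,\dots,K\}$. The $s$th play of arm $k$ by agent $n$ yields a Bernoulli$(\mu_k)$ reward $X^n_{k,s}$, where $\mu_k\in[0,1]$, and all these rewards are independent. Put $\hat\mu^n_{k,s}:=\frac1s\sum_{i=1}^sX^n_{k,i}$. The best arm $\star$ is unique, so the gaps $\Delta_k:=\mu_\star-\mu_k$ satisfy $\Delta_{\min}:=\min_{k\ne\star}\Delta_k>0$.

Agent $n$ plays arm $I^n_t$ in round $t$, and $V^n_k(t)$ counts its plays of arm $k$ in rounds $1,\dots,t$. Its expected regret is
\[
\E[\mathcal{R}^n_T]=\E\Big[\sum_{t=1}^T\Delta_{I^n_t}\Big].
\]

Communication is specified by integers $0=A_0<A_1<\cdots$ and an $N\times N$ stochastic matrix $P$. Phase $j$ comprises the rounds $A_{j-1}<t\le A_j$ and has length $L_j:=A_j-A_{j-1}$. When it ends, agent $n$ contacts an agent $Q^n_j\sim P(n,\cdot)$, drawn independently of the rewards and of the history of the system. The graph of $P$ has an edge from $n$ to $q$ whenever $P(n,q)>0$.

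The arms are partitioned into non-empty \emph{sticky sets} $S^1_\circ,\dots,S^N_\circ$, and $n_\star$ denotes the agent whose sticky set contains $\star$. During phase $j$, agent $n$ chooses from an \emph{active set} $S^n_j\supseteq S^n_\circ$ by comparing indices. To define these, let
\[
\KL(p,q):=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},\qquad f(t):=1+t\log^2t,
\]
with the usual conventions at $0$ and $1$. This choice of $f$ is the case $\alpha=1$ in \cite{ngr}. For every arm $k$, active or not, put $s=V^n_k(t-1)$ and
\[
\U^n_k(t-1):=\max\big\{v\in[0,1]:\ s\KL(\hat\mu^n_{k,s},v)\le\log f(t)\big\},
\]
with $\U^n_k(t-1):=\infty$ if $s=0$. Ties in Algorithm~\ref{alg} may be broken by any rule that does not look into the future.

\begin{algorithm}[ht]
\DontPrintSemicolon
$S^n_1\leftarrow S^n_\circ$\;
\For{$j=1,2,\dots$}{
in each round $t$ of phase $j$, play an arm $k\in S^n_j$ maximising $\U^n_k(t-1)$\;
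$M^n_j\leftarrow$ an arm played most often in phase $j$ (the agent's \emph{recommendation})\;
$S^n_{j+1}\leftarrow S^n_\circ\cup\{M^n_j,M^q_j\}$, where $q=Q^n_j$\;
}
\caption{Asymptotically Optimal Gossiping Bandits \cite{ngr}, at agent $n$}
\label{alg}
\end{algorithm}

\section{Theoretical analysis and regret bound}

The result to be proved is Theorem~3.1 of \cite{ngr}.

\begin{thm}[Newton, Ganesh and Reeve]\label{thm:main}
Let the graph of $P$ be strongly connected, and let $C\ge1$ and $\theta>0$ be such that $C^{-1}j^\theta\le L_j\le Cj^\theta$ for all $j\ge1$. If every agent runs Algorithm~\ref{alg}, then for every $n\in[N]$,
\[
\limsup_{T\to\infty}\frac{\E[\mathcal{R}^n_T]}{\log T}\ \le\ \sum_{k\in S^n_\circ\setminus\{\star\}}\frac{\mu_\star-\mu_k}{\KL(\mu_k,\mu_\star)}.
\]
\end{thm}

Since the sticky sets partition the arms, these bounds add up to the constant in \eqref{eq:LR}. That lower bound applies even to a central controller making all $NT$ plays, because $\log(NT)\sim\log T$.

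We first outline the proof. Outside a set of atypical rounds, an agent holding the best arm plays each other arm no more often than the theorem allows. The phases are much longer than this logarithmic allowance, so such an agent can recommend wrongly only by using up many atypical rounds. Any other wrong recommendation can be traced to a wrong recommendation received one phase earlier, and this trail cannot continue past $n_\star$. It will follow that agent $n$ has active set $S^n_\circ\cup\{\star\}$ in all but a finite expected number of rounds.

We now give the details. Fix $\epsilon\in(0,\Delta_{\min}/2)$ and set
\[
u:=\mu_\star-\epsilon,\qquad d_k:=\KL(\mu_k+\epsilon,u)\in(0,\infty)\quad\text{for }k\ne\star.
\]
The divergence $\KL(p,q)$ does not decrease when either argument moves away from the other. In particular, when $s=V^n_k(t-1)\ge1$,
\begin{equation}\label{eq:index}
\U^n_k(t-1)<u\quad\Longleftrightarrow\quad\hat\mu^n_{k,s}<u\ \text{ and }\ s\KL(\hat\mu^n_{k,s},u)>\log f(t).
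\end{equation}
Call round $t$ \emph{atypical} for agent $n$ if at least one of the following holds:
\begin{itemize}
\item[(a)] $\U^n_\star(t-1)<u$;
\item[(b)] the arm $k=I^n_t$ is suboptimal and, with $s=V^n_k(t-1)$, either $s=0$ or $\hat\mu^n_{k,s}>\mu_k+\epsilon$.
\end{itemize}
Otherwise call it \emph{typical}. Let $Z^n$ be the number of atypical rounds for agent $n$ over the whole infinite horizon.

\begin{lemma}\label{lem:atypical}
For every agent $n$ we have $\E[Z^n]<\infty$.
\end{lemma}

\begin{proof}
For each of the $s+1$ values $x\in\{0,1/s,\dots,1\}$,
\begin{equation}\label{eq:types}
\Prob(\hat\mu^n_{k,s}=x)=\binom{s}{sx}x^{sx}(1-x)^{s-sx}\,e^{-s\KL(x,\mu_k)}\le e^{-s\KL(x,\mu_k)}.
\end{equation}
Choose a real $\delta>0$ with $\delta\le\KL(u,\mu_\star)$ and $\delta\le\KL(\mu_k+\epsilon,\mu_k)$ for all $k\ne\star$. Put $c:=\sum_{s\ge1}(s+1)e^{-s\delta}<\infty$.

Different rounds of type (b) have different pairs $(k,s)$. By \eqref{eq:types}, their expected number is therefore at most
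\[
\sum_{k\ne\star}\Big(1+\sum_{s\ge1}\Prob(\hat\mu^n_{k,s}>\mu_k+\epsilon)\Big)\le K(1+c).
\]
If $\mu_\star=1$, then almost surely no round has type (a). Otherwise, the function
\[
\KL(x,\mu_\star)-\KL(x,u)=x\log\frac{u}{\mu_\star}+(1-x)\log\frac{1-u}{1-\mu_\star}
\]
decreases in $x$, so it is at least $\KL(u,\mu_\star)\ge\delta$ for $x\le u$. If round $t$ has type (a), then \eqref{eq:index} gives
\[
s\KL(\hat\mu^n_{\star,s},\mu_\star)>\log f(t)+s\delta\quad\text{for some }s\ge1.
\]
By \eqref{eq:types} and a union bound, this has probability at most $c/f(t)$, which is summable in $t$.
\end{proof}

The next bound is deterministic. We shall use it both to control recommendations and to obtain the leading term of the regret.

\begin{lemma}\label{lem:typical}
Let $k\ne\star$ and $T\ge1$. There are at most $(\log f(T))/d_k$ typical rounds $t\le T$ in which agent $n$ plays $k$ while $\star$ is in its active set.
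\end{lemma}

\begin{proof}
In such a round, $s=V^n_k(t-1)\ge1$ and $\hat\mu^n_{k,s}\le\mu_k+\epsilon<u$, while $\U^n_k(t-1)\ge\U^n_\star(t-1)\ge u$. By \eqref{eq:index},
\[
sd_k\le s\KL(\hat\mu^n_{k,s},u)\le\log f(t)\le\log f(T).
\]
Different plays of $k$ have different values of $s$, and the bound follows.
\end{proof}

We turn to the recommendations, and assume the hypotheses of Theorem~\ref{thm:main} from here on. Say that agent $n$ \emph{lapses} in phase $j$ if it holds the best arm but recommends another. The probabilities of a lapse and of a wrong recommendation are, respectively,
\[
b^n_j:=\Prob(\star\in S^n_j,\ M^n_j\ne\star),\qquad w^n_j:=\Prob(M^n_j\ne\star).
\]

\begin{lemma}\label{lem:lapse}
For every agent $n$ we have $\sum_{j\ge1}j^\theta b^n_j<\infty$.
\end{lemma}

\begin{proof}
Since $A_j\le Cj^{1+\theta}$, we have $\log f(A_j)=O(\log j)=o(L_j)$. Hence there is a deterministic $j_0$ such that $\sum_{k\ne\star}(\log f(A_j))/d_k\le L_j/4$ for all $j\ge j_0$.

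Suppose that agent $n$ lapses in a phase $j\ge j_0$. Some other arm is played at least as often as $\star$, so at least $L_j/2$ rounds of the phase go to suboptimal arms while $\star$ is active. By Lemma~\ref{lem:typical} with $T=A_j$, at most $L_j/4$ of these are typical. The phase therefore contains at least $L_j/4$ atypical rounds. Phases are disjoint, so summing over $j$ and taking expectations gives
\[
C^{-1}\sum_{j\ge j_0}j^\theta b^n_j\le\sum_{j\ge j_0}L_jb^n_j\le4\E[Z^n]<\infty.\qedhere
\]
\end{proof}

The following proposition passes from lapses to all wrong recommendations. It is the only step that involves $P$.

\begin{prop}\label{prop:network}
For every agent $n$ we have $\sum_{j\ge1}j^\theta w^n_j<\infty$.
\end{prop}

\begin{proof}
Let $G$ be the matrix $P$ with row $n_\star$ replaced by zeros. If $\star\notin S^n_{j+1}$, then $n\ne n_\star$ and agent $Q^n_j$ made a wrong recommendation in phase $j$. As $Q^n_j$ is independent of $(M^q_j)_{q\in[N]}$, we obtain $\Prob(\star\notin S^n_{j+1})\le\sum_qG(n,q)w^q_j$. The column vectors $w_j=(w^n_j)_{n}$ and $b_j=(b^n_j)_{n}$ thus satisfy, entry by entry,
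\begin{equation}\label{eq:recursion}
w_{j+1}\le b_{j+1}+Gw_j\qquad(j\ge1).
\end{equation}
Iterating gives $w_j\le G^{j-1}w_1+\sum_{i=2}^jG^{j-i}b_i$. Multiply by $j^\theta$ and sum over $j$. Since $r+i\le(r+1)i$ for $r\ge0$ and $i\ge1$, we find that
\[
\sum_{j\ge1}j^\theta w_j\le\Big(\sum_{r\ge0}(r+1)^\theta G^r\Big)\Big(w_1+\sum_{i\ge2}i^\theta b_i\Big).
\]
The second factor is finite by Lemma~\ref{lem:lapse}. For the first, the $n$th row sum of $G^r$ is the probability that a Markov chain with transition matrix $P$, started at $n$, avoids $n_\star$ at times $0,\dots,r-1$. By strong connectivity, every state has a path to $n_\star$ of length at most $N-1$. The row sums of $G^N$ are therefore bounded by some $\rho\in(0,1)$, and those of $G^r$ by $\rho^{\lfloor r/N\rfloor}$. So the first factor is finite too.
\end{proof}

It remains to add up the regret.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
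Let $B^n$ be the total number of rounds in which the active set of agent $n$ differs from $S^n_\circ\cup\{\star\}$. If all agents recommend $\star$ in phase $j$, then $S^n_{j+1}=S^n_\circ\cup\{\star\}$. Since $L_{j+1}\le2^\theta Cj^\theta$, Proposition~\ref{prop:network} gives
\[
\E[B^n]\le L_1+\sum_{j\ge1}L_{j+1}\sum_{q\in[N]}w^q_j<\infty.
\]
Each round counted by $B^n$ or $Z^n$ contributes at most $1$ to the regret. All other rounds are typical and have active set $S^n_\circ\cup\{\star\}$. Hence, by Lemma~\ref{lem:typical},
\begin{equation}\label{eq:finite}
\E[\mathcal{R}^n_T]\le\E[B^n]+\E[Z^n]+\sum_{k\in S^n_\circ\setminus\{\star\}}\frac{\Delta_k\log f(T)}{\KL(\mu_k+\epsilon,\mu_\star-\epsilon)}.
\end{equation}
The first two terms are finite and do not depend on $T$. Divide by $\log T$ and let $T\to\infty$, using $\log f(T)\sim\log T$. Finally, let $\epsilon\downarrow0$. The denominators tend to $\KL(\mu_k,\mu_\star)$, including in the case $\mu_\star=1$ where this limit is infinite, and the theorem follows.
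\end{proof}

\section{Discussion}

We have proved the asymptotic optimality theorem of \cite{ngr} from first principles. The original proof uses eight lemmas, a corollary and a proposition, and takes its two single-agent estimates from \cite{lattimore}. The proof above uses three lemmas and a proposition, with the single-agent estimates included. The saving comes from bounding the \emph{number} of rounds with a wrong active set, which is all that the regret requires, instead of the time of the \emph{last} such round. Lemma~\ref{lem:lapse} and Proposition~\ref{prop:network} then take the place of the tail estimates in \cite[Lemmas~3.7--3.10 and Proposition~3.11]{ngr}. Independence of the contacts is used only at a deterministic phase, in \eqref{eq:recursion}, so the gossip process never has to be restarted at a random time.

The argument also shows that some features of the setting are inessential. The sizes of the sticky sets play no role, and the graph need only contain a path from each agent to $n_\star$. Nor did we use the fact that an agent keeps its own most played arm. The same proof therefore applies to the leaner update $S^n_{j+1}=S^n_\circ\cup\{M^q_j\}$ with $q=Q^n_j$.

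We have not tried to optimise the constant term in \eqref{eq:finite}. Our bound on it is governed by the time a random walk takes to reach $n_\star$, which can be much longer than the time a rumour takes to spread. For the dependence of finite-horizon regret on the network, the spreading-time analysis of \cite{chawla} gives finer information.

\end{document}
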